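# A Sharp Multiplicity Threshold for a Direct Method in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** – *Nistri's direct method minimizes the cost of a boundary value control problem over increasing finite dimensional control spaces. His convergence proof requires the reduced problems, in which all but the first few control coefficients are frozen, to have at most one solution. We determine how far this can be relaxed, for dynamics with unique Cauchy solutions, $k\ge2$ boundary conditions, and controls in an open ball of $L^r$, $r<\infty$. If the reduced problems have degree $\delta\geq1$ and at most $\delta+1$ solutions, the method converges for every boundary value. If their solution sets are merely totally disconnected, it converges on a residual set of Hausdorff dimension at least one. Both bounds are sharp. For all $k$ and $\delta$ we construct a $C^\infty$ control-affine process with fixed initial state, degree $\delta$ and at most $\delta+2$ solutions, for which the values of convergence in a $k$-dimensional cube form a set of dimension exactly one. This holds for every choice of control spaces that starts with the constants and has dense union.*

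## 1. – Introduction.

We study the boundary value control problem

$$\dot x(t)=f(t,x(t),u(t))\ \text{ for a.a. } t\in[0,1],\qquad x(0)\in\Lambda,\qquad l(x,u)=w. \tag{1}$$

Here $\Lambda$ is a linear subspace of $\mathbf R^n$, the control belongs to $L^r=L^r([0,1],\mathbf R^m)$ with $1\le r<\infty$, and $l:AC([0,1],\mathbf R^n)\times L^r\to\mathbf R^k$ is continuous. We suppose that $k\ge2$, that $d:=k-\dim\Lambda\ge1$, and that

$(f_1)$ $f$ is measurable in $t$ and continuous in $(x,u)$;

$(f_2)$ $|f(t,x,u)|\le c_1(t)+c_2(t)|x|+c_3(t)|u|$, with $c_1,c_2\in L^1$, $c_3\in L^{r'}$, $1/r+1/r'=1$;

$(f_3)$ for each control and each initial state the Cauchy problem has only one solution.

The cost is

$$C(x,u)=\int_0^1f_0(t,x(t),u(t))\,dt+g_0(x(0),x(1)),$$

where $f_0$ satisfies $(f_1)$-$(f_2)$ and $g_0$ is continuous.

Let $U_d\subset U_{d+1}\subset\cdots$ be subspaces of $L^r$ with $\dim U_p=p$ and dense union, and fix $M>0$. Let $I(w)$ be the infimum of $C$ over the solutions of (1) with $|u|_{L^r}<M$. Let $I_p(w)$ be the same infimum with the further constraint $u\in U_p$. We put $\inf\emptyset=+\infty$. The *convergence set* of the direct method is

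$$G=\{w\in\mathbf R^k:\ \lim_{p\to\infty}I_p(w)=I(w)\}.$$

We use the open ball because, even in a linear problem, a closed ball may contain a single admissible control, lying in no $U_p$.

By $(f_3)$, trajectory-control pairs are parametrized by $z=(x(0),u)\in X:=\Lambda\times L^r$. Write $E(z)=l(x,u)$ and $V=\Lambda\times U_d$, so that $\dim V=k$. The *reduced maps* are

$$E_z:V\to\mathbf R^k,\qquad E_z(v)=E(z+v).$$

When $E_z^{-1}(w)$ is bounded, $\deg(z,w)$ denotes the Brouwer degree of $E_z$ at $w$ on a ball containing that set, for a fixed orientation of $V$. Consider the condition

$(A_N)$ for all $z\in X$ and $w\in\mathbf R^k$, the equation $E_z(v)=w$ has at most $N$ solutions.

Nistri [11] takes $\Lambda=\mathbf R^n$ and the piecewise linear Faber–Schauder spaces $U_p$. His Theorem 1 gives a priori bounds and a nonzero degree for the reduced problems. His Lemma 3 gives convergence under the further condition (A), which is $(A_1)$. In his Remark 3 he calls (A) restrictive and observes that it cannot simply be removed. We ask how many solutions can be allowed, and how small $G$ can be when there are more.

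Failures of approximation by exactly admissible processes are usually studied at one boundary value at a time. They are related to abnormal extremals in [12], [13], and piecewise constant controls are treated in [3]. Lerario, Rizzi and Tiberio [10] recently constructed a smooth endpoint map with no regular values. The method can still converge at a critical value, however, since even $(A_1)$ allows critical points. We have not found an earlier estimate of $G$ in terms of the number of solutions.

In Section 2 we prove that $w\in G$ whenever the degree at $w$ is at least $\delta\ge1$ in absolute value and $(A_{\delta+1})$ holds (Theorem 1). In Section 3 we assume only that the reduced maps have totally disconnected fibres. We show that $G$ is then residual and has non-$\sigma$-finite length in every nonempty open set (Theorem 2).

Sections 4 and 5 contain the main result, Theorem 3, which concerns smooth processes with fixed initial state. Under $(A_{\delta+2})$, the part of $G$ in a cube can be null for any prescribed Hausdorff gauge $g(\rho)=o(\rho)$. Thus one additional solution lowers the guaranteed dimension of $G$ from $k$ to $1$. With no hypothesis on the fibres, the Faber–Schauder scheme can fail on the whole cube.

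The construction borrows two ideas. Binary digits are encoded by choices between two families of bumps, as in the realization in [10] of Kupka's example [9]. Smooth maps that send most of their domain into a tree and yet cover a cube go back to Kaufman [8] and Bates [1]. What has to be added is a control of the number of solutions of every reduced problem.

In the sequel $X_\infty=\Lambda\times\bigcup_pU_p$. This is a dense linear subspace of $X$ containing $V$. We write $\mathcal H^1$ for length and $\mathcal H^g$ for the Hausdorff measure with gauge $g$.

## 2. – Convergence for every boundary value.

LEMMA 1. – *The map $E$ and the cost are continuous on $X$. Consequently $w\in G$ whenever $E^{-1}(w)\cap X_\infty$ is dense in $E^{-1}(w)$.*

PROOF. – Let $z_j\to z$. Along a subsequence the controls converge a.e. and are dominated by a function in $L^r$. By $(f_2)$ and Gronwall's inequality, the derivatives $\dot x_j$ are dominated by a function in $L^1$. Ascoli's theorem and $(f_3)$ give $x_j\to x$ uniformly. Dominated convergence then gives convergence in $AC$ and convergence of the costs. The last assertion follows because the constraint $|u|_{L^r}<M$ is open. ■

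We use the following case of a theorem of Bonk and Kleiner [2, Theorem 3.4]. Let $\overline B$ be a closed $k$-ball and let $\phi:\overline B\to\mathbf R^k$ be continuous and at most $N$-to-one. Then there is an open set $W_0\subset\phi(\overline B)$ such that $\phi^{-1}(W_0)$ is dense in $\overline B$ and $\phi:\phi^{-1}(W_0)\to W_0$ is a covering map.

LEMMA 2. – *Let $\phi:\mathbf R^k\to\mathbf R^k$ be continuous and at most $N$-to-one, and let $B$ be an open ball containing $\phi^{-1}(w)$. If some $v_0\in\phi^{-1}(w)$ has local index zero, then $N\ge|\deg(\phi,B,w)|+2$.*

PROOF. – Choose an open ball $B_0$ about $v_0$ whose closure lies in $B$ and contains no other preimage of $w$. Let $W$ be an open ball about $w$ disjoint from $\phi(\partial B\cup\partial B_0)$. By the quoted theorem there is $v'\in B_0$ with $w'=\phi(v')\in W\cap W_0$.

The map $\phi$ is injective near each preimage of $w'$ in $B$, so each of them has index $\pm1$. Those in $B_0$ include $v'$ and their indices sum to zero, so there are at least two. The indices of those in $B\setminus\overline{B_0}$ sum to $\deg(\phi,B,w)$, so there are at least $|\deg(\phi,B,w)|$ more. ■

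THEOREM 1. – *Let $\delta\ge1$ be an integer and $w\in\mathbf R^k$. Assume $(A_{\delta+1})$, and assume that $|\deg(z,w)|\ge\delta$ for every $z\in E^{-1}(w)$. Then $E^{-1}(w)\cap X_\infty$ is dense in $E^{-1}(w)$, and $w\in G$.*

PROOF. – Let $E(z)=w$. By Lemma 2 the index of $E_z$ at $0$ is not zero. Hence $\deg(E_z,B,w)\ne0$ for every sufficiently small ball $B\subset V$ centred at $0$.

Take $z_j\in X_\infty$ with $z_j\to z$. Then $E_{z_j}\to E_z$ uniformly on the compact set $\overline B$. For large $j$ there is therefore $v_j\in B$ with $E(z_j+v_j)=w$, and $z_j+v_j\in X_\infty$. Since $B$ is arbitrarily small, the density follows. Lemma 1 gives $w\in G$. ■

REMARK 1. – An injective map has index $\pm1$, so Theorem 1 covers $(A_1)$. It also covers $(A_2)$ with any nonzero degree.

Suppose that the $E_z$ are proper of degree $\delta$ and that $(A_{\delta+1})$ holds. By Lemma 2 they are open maps. The indices of a discrete open map all have the same sign [14], so in fact $(A_\delta)$ holds. In degree one, the first true weakening of Nistri's condition by counting solutions is therefore $(A_3)$.

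## 3. – Convergence for generic boundary values.

We need three facts on topological dimension [7, Chapters IV and VI].

(T1) A continuous map on a compact metric space with totally disconnected fibres does not lower dimension.

(T2) A subset of $\mathbf R^j$ of dimension $j$ has an interior point.

(T3) A set that disconnects an open $k$-ball has dimension at least $k-1$.

THEOREM 2. – *Assume that every set $E_z^{-1}(w)$ is totally disconnected, as is the case under any $(A_N)$. Then:*

(a) *$G$ is residual in $\mathbf R^k$;*

(b) *for each nonzero linear form $\lambda$ and all but countably many $c\in\mathbf R$, the set $G\cap\{\lambda=c\}$ is residual in the hyperplane $\{\lambda=c\}$;*

(c) *if $W$ is open and nonempty, $G\cap W$ is not $\sigma$-finite for $\mathcal H^1$. In particular its Hausdorff dimension is at least one.*

PROOF. – Let $\{O_j\}$ be a countable base of open balls of $X$, and set

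$$N_j=E(O_j)\setminus E(O_j\cap X_\infty).$$

By Lemma 1, every point outside $\bigcup_jN_j$ belongs to $G$.

Let $H$ be either $\mathbf R^k$ or a hyperplane $\{\lambda=c\}$, where $c$ is neither the infimum nor the supremum of $\lambda\circ E$ on any $O_j$. This excludes countably many $c$. We claim:

$(*)$ if $E(O_j)$ meets $H$, then the interior $W_j$ of $E(O_j\cap X_\infty)\cap H$, relative to $H$, is nonempty.

By (T1) and (T2), $E_z(B)$ has an interior point for every $z\in X$ and every closed ball $B\subset V$. Taking $z\in X_\infty$ and $z+B\subset O_j$ proves $(*)$ for $H=\mathbf R^k$.

Now let $H$ be a hyperplane. By the choice of $c$ and by density, there are $z_-,z_+\in O_j\cap X_\infty$ with $\lambda E(z_-)<c<\lambda E(z_+)$. Let $\Sigma$ be the segment joining them. Choose a closed ball $B\subset V$ centred at $0$ with $\Sigma+B\subset O_j$. The sets

$$\Sigma_\pm=\{z\in\Sigma:\ \pm(\lambda E_z(v)-c)>0\text{ for some }v\in B\}$$

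are nonempty and open in $\Sigma$. They cover $\Sigma$, because $E_z(B)\not\subset H$. Hence they have a common point $z$.

For this $z$, the compact set $F=\{v\in B:\lambda E_z(v)=c\}$ disconnects the interior of $B$. By (T3), (T1) and (T2), $E_z(F)$ has an interior point relative to $H$. Since $z+F\subset O_j\cap X_\infty$, this proves $(*)$.

If $z\in O_j$ and $E(z)\in H$, apply $(*)$ to arbitrarily small basic balls that contain $z$ and lie in $O_j$. This gives $E(z)\in\overline{W_j}$. Thus $N_j\cap H\subset\overline{W_j}\setminus W_j$, which is nowhere dense in $H$. Statements (a) and (b) follow.

Since $k\geq2$, (b) shows that $G\cap W\cap\{\lambda=c\}$ is uncountable for almost every $c$ in an interval. By Eilenberg's inequality [4, 2.10.25], a set of $\sigma$-finite length meets almost every one of these hyperplanes in a countable set. This proves (c). ■

## 4. – Sharpness of the convergence results.

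Let $D=[-1,1]^k$. By a gauge we mean a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$.

THEOREM 3. – *Let $k\ge2$ and $\delta\ge1$ be integers, and let $g$ be a gauge with $g(\rho)/\rho\to0$ as $\rho\to0$. There are two problems of the form (1), with $n=2k+3$, $m=d=k$ and $\Lambda=\{0\}$, in which $f,f_0,g_0$ are of class $C^\infty$, $f$ is affine in $u$, $f_0$ does not depend on $u$, and $l$ consists of the last $k$ coordinates of $x(1)$. There is also a constant $M_0$ such that the following holds for every $r$, every finite $M\ge M_0$, and every sequence $\{U_p\}$ in which $U_d$ is the space of constants.*

(a) *In both problems every $E_z$ is proper of degree $\delta$. For each $w\in D$ one has $I_d(w)<\infty$, and $I(w)=0$ is attained by a $C^\infty$ control.*

(b) *The first problem satisfies $(A_{\delta+2})$, and $\mathcal H^g(G\cap D)=0$.*

(c) *In the second problem $G\cap D$ is countable. It is empty if the $U_p$ consist of piecewise polynomial functions with finitely many pieces.*

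Take $g(\rho)=\rho/\log(1/\rho)$ near $0$. Then (b) and Theorem 2 show that $G\cap D$ has Hausdorff dimension exactly one. The Faber–Schauder spaces of [11] satisfy all the conditions on $\{U_p\}$ above.

In this section we construct a family of processes depending on a sequence $\{\alpha_i\}$. The two problems are selected in Section 5. We begin with a map that has a fold at the origin and only two preimages more than its degree requires.

LEMMA 3. – *There is a proper $C^\infty$ map $\Phi:\mathbf R^k\to\mathbf R^k$ of degree $\delta$ and at most linear growth, which is at most $(\delta+2)$-to-one and satisfies*

$$\tfrac13|\beta|^2\le\Phi_1(\beta)\le\tfrac32|\beta|^2,\qquad\Phi_\nu(\beta)=\beta_\nu\quad(2\le\nu\le k)\qquad\text{for }|\beta|\le\tfrac12. \tag{2}$$

PROOF. – Write $\beta=(\beta_1,\beta')$ and put

$$\Pi(\beta)=\left(\frac{|\beta|^2+\beta_1^3}{1+|\beta|^2},\ \beta'\right).$$

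This map has linear growth and satisfies (2). The linear homotopy to the identity is proper, so $\Pi$ has degree one.

For fixed $\beta'$, the equation $\Pi_1(\beta)=\tau$ reads

$$\beta_1^2(\beta_1+1-\tau)=\tau-(1-\tau)|\beta'|^2 .$$

It has at most three roots. If $\tau<0$, the right side is negative, so every root lies in $(-\infty,\tau-1)$. The left side is strictly increasing there, so the root is unique.

In the plane of the first two coordinates, use polar coordinates $(\rho,\vartheta)$ centred at $(-1,0)$. Let $\Psi$ send $(\rho,\vartheta)$ to $(R(\rho),S(\vartheta))$ and fix the other coordinates. Here $R$ and $S$ are smooth and are chosen as follows.

- $R$ is strictly increasing, vanishes to infinite order at $0$, and equals $\rho$ for $\rho\ge1$.
- $S'>0$, $S(\vartheta+2\pi)=S(\vartheta)+2\pi\delta$, and $S(\vartheta)=\vartheta$ for $|\vartheta|\le\pi/2$.

Then $\Psi$ is smooth, proper, of linear growth, of degree $\delta$ and at most $\delta$-to-one. It is the identity on the half-space $\{s_1\ge0\}$, so each of its fibres has at most one point there. Hence $\Phi=\Psi\circ\Pi$ satisfies (2), and its fibres have at most $3+(\delta-1)$ points. ■

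Put $t_{-1}=0$, $t_0=1/4$, and $t_i=1-1/(2i)$ for $i\ge1$. Let $T_i$ be the middle half of $[t_i,t_{i+1}]$. Fix $\varphi,\psi\in C_c^\infty(0,1)$ such that

$$\varphi\ge0,\quad\operatorname{supp}\varphi\subset[\tfrac14,\tfrac34],\quad\textstyle\int\varphi=1,\qquad0\le\psi\le1,\quad\psi=1\text{ on }[\tfrac14,\tfrac34].$$

Let $\varphi_i,\psi_i$ be their affine rescalings to $[t_i,t_{i+1}]$, normalized by $\int\varphi_i=1$ and $\psi_i=1$ on $T_i$. Let $\chi$ be smooth and nondecreasing, equal to $0$ exactly on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$. For $i\geq1$ define

$$h_i=2^{-\sqrt i},\qquad\mu_i=h_i^6,\qquad\Gamma_i(\zeta)=\chi\Big(\frac{\mu_i-\zeta}{\mu_i-\mu_{i+1}}\Big).$$

Thus $\Gamma_i$ is nonincreasing, equals $1$ for $\zeta\le\mu_{i+1}$, and equals $0$ for $\zeta\ge\mu_i$. Define also

$$h=\sum_{i\ge1}h_i\psi_i,\qquad q(t,\xi)=\frac{(\xi^2-h(t)^2)^2}{1+\xi^4},\qquad P(s)=1+2\chi(s+\tfrac12),\qquad\kappa(t)=\int_0^t\varphi_0 .$$

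For $i=k(j-1)+\nu$ with $1\le\nu\le k$, let $a_i=2^{-j}e_\nu$, where $e_1,\dots,e_k$ is the standard basis. Then $|a_i|\le2^{-i/k}$ and $\sum a_i=\mathbf 1:=(1,\dots,1)$.

Finally, given numbers $0\le\alpha_i\le2^{-i}$, put

$$\omega(s)=\int_0^s\Big[\chi(\tau^2-1)+\sum_{i\ge1}\alpha_i\,\chi\Big(\frac{\tau^2}{3\mu_i}-1\Big)\Big]d\tau,\qquad\Omega(s_1,\dots,s_k)=(\omega(s_1),\dots,\omega(s_k)).$$

The function $\omega$ is odd, nondecreasing, Lipschitz and unbounded. It is strictly increasing if all $\alpha_i>0$. Moreover

$$|\omega(s)|\le\sum_{j>i}\alpha_j\qquad\text{if }s^2\le3\mu_i. \tag{3}$$

The state is $x=(\beta,\eta,\xi,\zeta,y)\in\mathbf R^k\times\mathbf R\times\mathbf R\times\mathbf R\times\mathbf R^k$, and the process is

$$
\begin{cases}
\dot\beta=\varphi_{-1}(t)\,u,\\
\dot\eta=\kappa(t)(u_1-\beta_1),\qquad\dot\xi=\eta,\\
\dot\zeta=\varphi_0(t)\Phi_1(\beta)+q(t,\xi),\\
\dot y=\varphi_0(t)\big[2\cdot\mathbf 1+\Omega(\Phi(\beta))\big]-\sum_{i\ge1}\varphi_i(t)P(\xi/h_i)\,\Gamma_i(\zeta)\,a_i,\\
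x(0)=0,\qquad y(1)=w.
\end{cases}\tag{4}
$$

The cost is

$$C=|\beta(1)|^2+\int_0^1q(t,\xi(t))\,dt.$$

During $T_i$ the variable $\xi$ selects a digit by following $h$ or $-h$. The variable $\zeta$ records deviations from these two branches and switches off the later digits. Because of the fold in $\Phi$, a small correction made through $\beta$ switches them off as well.

The data are smooth. Indeed, the reciprocals of $t_{i+1}-t_i$, $h_i$, $\mu_i$ and $\mu_i-\mu_{i+1}$ are all $2^{O(\sqrt i)}$, while $|a_i|$ and $\alpha_i$ decay exponentially. So the series in $\omega$ and $\dot y$ converge locally uniformly with all their derivatives. The same holds for $h$, since the derivatives of $\psi_i$ grow polynomially in $i$. As $q$ is bounded and $\Phi,\Omega$ have linear growth, $(f_1)$-$(f_3)$ hold for every $r$.

The variable $\beta$ is constant on $[1/4,1]$. Call its value $\bar\beta$, and set

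$$\sigma=\Phi_1(\bar\beta),\qquad Z(t)=\int_0^tq(\tau,\xi(\tau))\,d\tau.$$

Then $\zeta=\sigma+Z$ on $[1/2,1]$, and

$$y(1)=\Omega(\Phi(\bar\beta))+2\cdot\mathbf 1-\sum_{i\ge1}\gamma_ia_i,\qquad\gamma_i=\int_{T_i}\varphi_i\,P(\xi/h_i)\,\Gamma_i(\sigma+Z)\,dt\in[0,3]. \tag{5}$$

LEMMA 4. – *Every reduced map of (4) is proper of degree $\delta$. If all $\alpha_i>0$, then $(A_{\delta+2})$ holds.*

PROOF. – Adding a constant $b$ to $u$ adds $b$ to $\bar\beta$. It leaves $u_1-\beta_1$ unchanged on $[1/4,1]$, and $\kappa=0$ on $[0,1/4]$. Hence $\xi$ and $Z$ do not change.

By (5), the reduced map is therefore a translation followed by $\Theta\circ\Phi$, where

$$\Theta(s)=\Omega(s)+Y(s_1),\qquad Y(\sigma)=2\cdot\mathbf 1-\sum_i\gamma_i(\sigma)a_i .$$

The map $Y$ is continuous and takes values in $[-1,2]^k$. So $\Theta$, like $\Omega$, is proper of degree one.

Each $\gamma_i$ is nonincreasing in $\sigma$, so $Y_1$ is nondecreasing. If all $\alpha_i>0$, then $\Theta_1(s)=\omega(s_1)+Y_1(s_1)$ is strictly increasing in $s_1$ and determines it. The other components of $\Theta(s)$ then determine $s_2,\dots,s_k$. Thus $\Theta$ is injective, and Lemma 3 gives the assertion. ■

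LEMMA 5. – *Every $w\in D$ is reached with zero cost by a $C^\infty$ control with $|u(t)|\le\max|h''|$. A $p$-dimensional space of controls reaches at most $2^p$ values with zero cost. A piecewise polynomial control with finitely many pieces has positive cost.*

PROOF. – Suppose $C=0$. Then $\bar\beta=0$, $|\xi|=h$, and $\zeta=0$ on $[1/2,1]$. So $\xi=\varepsilon_ih_i$ on $T_i$ for some $\varepsilon_i=\pm1$. Hence $\gamma_i=2+\varepsilon_i$, and (5) gives

$$y(1)=-\sum_i\varepsilon_ia_i .$$

Conversely, any sequence of signs is obtained with zero cost from the smooth control $u=\big(\sum\varepsilon_ih_i\psi_i\big)''e_1$, which vanishes on $[0,1/2]$. By binary expansion, the corresponding values fill $D$.

The sign $\varepsilon_i$ is the value of $\xi/h_i$ at the midpoint of $T_i$, which is a linear functional of $u$. On a $p$-dimensional space, all these functionals are linear combinations of at most $p$ of them. So at most $2^p$ sequences of signs occur.

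If $u$ is piecewise polynomial with finitely many pieces, then $\xi$ is a polynomial near $t=1$. This is incompatible with $|\xi|=h$, because $h$ vanishes at every $t_i$ and is positive on every $T_i$, $i\geq 1$. ■

For $i\ge1$ consider the union of $2^{i-1}$ segments

$$K_i=\Big\{2\cdot\mathbf 1-\sum_{j\le i}\gamma_ja_j:\ \gamma_1,\dots,\gamma_{i-1}\in\{1,3\},\ \gamma_i\in[0,3]\Big\}.$$

LEMMA 6. – *Given $M<\infty$ and $i_0\ge2$, there is $\epsilon>0$ with the following property. If $|u|_{L^1}\le M$ and $0<C<\epsilon$, then for some $i\ge i_0$*

$$\operatorname{dist}(y(1),K_i)\le\sqrt k\sum_{j>i}\alpha_j .$$

PROOF. – Take $\epsilon\le1/4$. Then $|\bar\beta|\le1/2$ and $|\dot\xi|\le M+1$. By (2),

$$\sigma\ge0,\qquad0<\zeta(1)<2\epsilon .$$

We first show that there is $c_M>0$, depending only on $M$, such that for every $j\ge1$

$$Z(t_{j+1})<c_Mh_j^5\quad\Longrightarrow\quad P(\xi/h_j)\equiv1\ \text{ on }T_j\quad\text{or}\quad P(\xi/h_j)\equiv3\ \text{ on }T_j. \tag{6}$$

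If the conclusion fails, then by continuity $|\xi|<h_j/2$ at some point of $T_j$. Hence $|\xi|\le3h_j/4$ on a subinterval of $T_j$ of length

$$\min\Big\{\frac{t_{j+1}-t_j}{4},\ \frac{h_j}{4(M+1)}\Big\}.$$

On that subinterval $q\ge h_j^4/11$. Since $t_{j+1}-t_j=1/(2j(j+1))$ is at least a fixed multiple of $h_j$, (6) follows.

Now decrease $\epsilon$ so that $2\epsilon<\mu_{i_0}$ and $(2\epsilon)^{1/6}\le c_M$. Let $i\ge1$ be the least index with

$$\zeta(t_{i+1})\ge\mu_{i+1}.$$

It exists because $\zeta(t_j)\to\zeta(1)>0$ and $\mu_j\to0$. Also $i\ge i_0$, because $\zeta$ is nondecreasing on $[1/2,1]$ and so $\mu_{i+1}\le\zeta(1)<\mu_{i_0}$.

If $j>i$, then $\zeta\ge\mu_{i+1}\ge\mu_j$ on $T_j$, so $\gamma_j=0$.

If $j<i$, then $\zeta<\mu_{j+1}$ on $T_j$, so $\Gamma_j(\zeta)=1$ there. Moreover, since $\sigma\ge0$,

$$Z(t_{j+1})\le\zeta(t_{j+1})<\min\{h_j^6,2\epsilon\}\le(2\epsilon)^{1/6}h_j^5\le c_Mh_j^5 .$$

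By (6), $\gamma_j\in\{1,3\}$. Therefore $2\cdot\mathbf 1-\sum\gamma_ja_j\in K_i$.

Finally, $\sigma\le\zeta(t_i)<\mu_i$ by the minimality of $i$. By (2), every component of $\Phi(\bar\beta)$ has square at most $3\mu_i$. The assertion follows from (3) and (5). ■

## 5. – Examples.

We now complete the proof of Theorem 3.

For any choice of $\{\alpha_i\}$, Lemma 4 shows that each $w\in D$ is reached by a constant control $b$. By (5), $|\omega(\Phi_\nu(b))|\le3$ for all $\nu$, so these constants are bounded. Choose $M_0$ larger than this bound and than $\max|h''|$. Since $C\ge0$, Lemmas 4 and 5 give statement (a).

Let $w\in G\cap D$. There are then controls in $\bigcup_pU_p$ that reach $w$, have $|u|_{L^1}\le|u|_{L^r}<M$, and have costs tending to zero. Either one of them has zero cost, or Lemma 6 applies for every $i_0$. Hence

$$G\cap D\subset F_0\cup F_1,\qquad F_1=\Big\{w:\ \operatorname{dist}(w,K_i)\le\sqrt k\sum_{j>i}\alpha_j\ \text{ for infinitely many }i\Big\}, \tag{7}$$

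where $F_0$ is the set of values reached with zero cost from $\bigcup_pU_p$. By Lemma 5, $F_0$ is countable, and it is empty for piecewise polynomial controls.

EXAMPLE 1. – Each segment of $K_i$ has length at most $3/2$. For $0<\rho\le1$, the closed $\rho$-neighbourhood of $K_i$ is therefore covered by at most $2^{i+1}/\rho$ balls of diameter $4\rho$. Since $g(\rho)=o(\rho)$, we can choose $\rho_i\in(0,1/i]$ with

$$2^{i+1}g(4\rho_i)/\rho_i\le2^{-i}.$$

Put $\alpha_j=2^{-j}k^{-1/2}\min\{\rho_1,\dots,\rho_j\}$. All these numbers are positive, so $(A_{\delta+2})$ holds by Lemma 4. Also $\sqrt k\sum_{j>i}\alpha_j\le\rho_i$.

For every $i_0$, the set $F_1$ is covered by the balls belonging to the indices $i\ge i_0$. Their diameters are at most $4/i_0$, and the sum of the values of $g$ at their diameters is at most $2^{1-i_0}$. Thus $\mathcal H^g(F_1)=0$, and (7) proves (b). ■

EXAMPLE 2. – Take $\alpha_i=0$ for all $i$. Then $F_1$ consists of the points lying in infinitely many $K_i$.

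Let $w\in K_i$, where $i=k(j-1)+\nu$ and $j\ge2$. Since $k\geq2$, there is an index $\nu'\ne\nu$. The digits $1$ and $3$ are odd, so $w_{\nu'}$ is an odd multiple of $2^{-j}$ if $\nu'<\nu$, and of $2^{-(j-1)}$ if $\nu'>\nu$. A real number is an odd multiple of at most one power of $2$. Hence each point lies in only finitely many $K_i$.

So $F_1=\emptyset$, and (7) proves (c). This completes the proof of Theorem 3. ■

REMARK 2. – Lemma 6 concerns all controls in the ball. For $w\in D\setminus F_1$ there is therefore a positive number below which no admissible pair has a positive cost. Every exactly admissible minimizing sequence, however it is produced, must consist of optimal pairs from some term on.

REMARK 3. – In the notation of [11], problem (4) has boundary operator $(x(0),y(1))$ and target set $\{0\}\times D$. The proof of Lemma 4 works for every initial state. So Example 1 with $\delta=1$ shows that convergence fails in that setting when "at most one" in (A) is replaced by "at most three", although every reduced map is proper of degree one. We have verified properness and the degree directly, and do not claim that the particular homotopy hypotheses (i)-(iii) of [11] hold verbatim.

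The dimension in Theorem 3 is measured among the terminal values, with the initial state fixed. The examples use functions vanishing to infinite order, so they give no information on real analytic data.

## REFERENCES

[1] S. M. BATES, *On smooth, nonlinear surjections of Banach spaces*, Israel J. Math., 100 (1997), pp. 209-220.

[2] M. BONK - B. KLEINER, *Rigidity for quasi-Möbius group actions*, J. Differential Geom., 61 (2002), pp. 81-106; arXiv:math/0006137.

[3] L. BOURDIN - E. TRÉLAT, *Robustness under control sampling of reachability in fixed time for nonlinear control systems*, Math. Control Signals Systems, 33 (2021), pp. 515-551.

[4] H. FEDERER, *Geometric Measure Theory*, Springer, New York, 1969.

[5] M. FURI - P. NISTRI - M. P. PERA - P. L. ZEZZA, *Topological methods for the global controllability of nonlinear systems*, J. Optim. Theory Appl., 45 (1985), pp. 231-256.

[6] L. GÓRNIEWICZ - P. NISTRI, *Topological essentiality and nonlinear boundary value control problems*, Topol. Methods Nonlinear Anal., 13 (1999), pp. 53-72.

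[7] W. HUREWICZ - H. WALLMAN, *Dimension Theory*, Princeton University Press, Princeton, 1941.

[8] R. KAUFMAN, *A singular map of a cube onto a square*, J. Differential Geom., 14 (1979), pp. 593-594.

[9] I. KUPKA, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., 16 (1965), pp. 954-957.

[10] A. LERARIO - L. RIZZI - D. TIBERIO, *A sub-Riemannian endpoint map with no regular values*, arXiv:2609.05991 (2026).

[11] P. NISTRI, *Optimal control problems via a direct method*, Ann. Mat. Pura Appl. (IV), 159 (1991), pp. 295-314.

[12] M. PALLADINO - F. RAMPAZZO, *A geometrically based criterion to avoid infimum-gaps in optimal control*, J. Differential Equations, 269 (2020); arXiv:1909.05385.

[13] M. PALLADINO - R. B. VINTER, *Minimizers that are not also relaxed minimizers*, SIAM J. Control Optim., 52 (2014), pp. 2164-2179.

[14] J. VÄISÄLÄ, *Discrete open mappings on manifolds*, Ann. Acad. Sci. Fenn. Ser. A I, 392 (1966).

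References [5] and [6] are background on the topological approach to the solvability of (1).
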